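# Iterative regularization without a penalty term—a characterization of the Lipschitz transport operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Hein regularize linear ill-posed equations by a Landweber iteration in the dual space. Their iterates are carried back by an operator $G$, which is the gradient of a conjugate penalty functional. We determine which Lipschitz operators $G$, gradients or not, can play this role when the data space is a Hilbert space and the step size is constant. The iteration is a regularization method for all blockwise extensions of $G$ if and only if the derivatives of $G$ have their numerical ranges in a fixed sector $|\operatorname{Im}z|\le\kappa\operatorname{Re}z$. Its arithmetic means have this property if and only if $G$ is cocoercive. In both cases the discrepancy principle gives the classical rates up to the order $\sqrt\delta$. For every non-constant cocoercive $G$ with best constant $L$, the worst amplification of the initial error over these extensions is $L\ln(2+\kappa)$, up to absolute factors. The obstruction is the divergence of Fourier series, and it occurs already for the two-point moving average on $\ell^2(\mathbb Z)$.

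## 1. Introduction

Let $\mathcal X$ be a real Banach space, $\mathcal Y$ a real Hilbert space and $A:\mathcal X\to\mathcal Y$ a bounded linear operator whose range need not be closed. We want to solve

$$Ax=y\tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Boţ and Hein [4] proposed a scheme which, for such a data space and a constant step size $\mu>0$, reads

$$x_n^\delta:=G(\xi_n),\qquad \xi_{n+1}:=\xi_n-\mu A^*(Ax_n^\delta-y^\delta),\qquad \xi_0\in\mathcal X^*.\tag{2}$$

They name the choice of the transport operator $G:\mathcal X^*\to\mathcal X$ as their main concern, and show that $G=\nabla P^*$ works for every $s$-convex penalty $P$. Norm penalties had been treated in [18]. The analysis was extended in [14], and convergence rates for Hilbert data spaces were obtained in [12, 13]. All these results rest on the Bregman distance of $P$, and so they say nothing about an operator without a potential.

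We ask for which $G$ the scheme works. The answer involves two properties.

- $G$ is *cocoercive* if $\|G\xi-G\eta\|^2\le L\langle\xi-\eta,G\xi-G\eta\rangle$ for some $L>0$.
- $G$ is *sectorial* if the symmetric parts of its derivatives are nonnegative and dominate the skew parts up to a factor $\kappa<\infty$. For Lipschitz operators this is the stronger property. Gradients of convex functionals have $\kappa=0$.

An operator on a finite-dimensional space never meets an ill-posed problem. We therefore test $G$ together with its *block extensions*, which apply it separately to each member of a sequence of signals, around an arbitrary background. For Lipschitz $G$ we prove the following.

1. The scheme (2) is a regularization method for all block extensions if and only if $G$ is sectorial. Otherwise it has unbounded iterates for some compact $A$ and exact data, however small $\mu$ is (theorem 7.1).
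2. The arithmetic means of the iterates form a regularization method for all block extensions if and only if $G$ is cocoercive (theorem 7.2).
3. For each non-constant cocoercive $G$, the worst amplification of the initial error over the block extensions lies between two absolute multiples of $L\ln(2+\kappa)$, where $L$ and $\kappa$ are the best constants (theorem 7.3).

The convergence theorems apply to $G$ itself and come with error bounds. For convolutional operators the third statement holds without any extension. Lipschitz continuity corresponds to the case $s=2$ of [4], which contains the $L^1$ and TV examples given there. We do not treat $s>2$, variable step sizes or non-Hilbert data spaces.

Operators without a potential arise when a denoiser replaces a proximal mapping [17, 20]. Sufficient conditions for other denoiser-based methods to regularize are given in [8, 11] for fixed points and in [3] for an early stopped iteration. We know of no earlier necessary condition for (2). Sectoriality is closely related to the angle-boundedness of Brézis and Browder [6]. One of our tools, lemma 5.1, is a discrete relative of the smoothing estimates for subdifferentials [5] and for linear angle-bounded operators [2]. Averaging is a classical device for monotone problems [1, 7].

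Section 2 motivates the question and section 3 collects the required facts on $G$. Section 4 specifies the algorithm, and section 5 proves its convergence. The averaged variant follows in section 6, the converse results in section 7 and the applications in section 8.

## 2. Motivation—denoisers as transport operators

Let $\mathcal X=L^2(\Omega)$ and $P=R+\frac1{2\beta}\|\cdot\|^2$, where $R$ is the $L^1$ norm or the total variation. Then $\nabla P^*(\xi)$ is obtained from $\beta\xi$ by soft thresholding or by TV denoising [4, section 7]. Each step of (2) thus consists of a residual update and one call of a denoiser, and it is natural to insert a better denoiser.

Many denoisers in use have non-symmetric Jacobians [16], so they do not come from a penalty. They can, however, be trained to be firmly nonexpansive [15], that is, cocoercive with $L=1$. This is the usual hypothesis in fixed point arguments. It does not settle our problem, because for an ill-posed equation the iteration for $\xi_n$ need not have a fixed point in $\xi_0+\mathcal R(A^*)$, even for exact data. Three questions arise.

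1. What replaces the Bregman distance and the penalty-minimizing solution?
2. Is firm nonexpansiveness sufficient?
3. If it is not, what is the exact condition, and how can the scheme be repaired?

## 3. Elements of monotone operator theory

Throughout, $G:\mathcal X^*\to\mathcal X$ is Lipschitz continuous, and

$$e(\xi,\eta):=\langle\xi-\eta,G\xi-G\eta\rangle .$$

For a finite-dimensional subspace $E\subset\mathcal X^*$ define $G_E:E\to E^*$ by $G_E(\xi):=\langle\cdot,G\xi\rangle|_E$. By Rademacher's theorem, $G_E$ is differentiable almost everywhere. At each point $a\in E$ of differentiability we obtain a bilinear form

$$K(u,v):=\frac{d}{ds}\Big|_{s=0}\langle u,G(a+sv)\rangle,\qquad u,v\in E.$$

We call these forms the *slope forms* of $G$.

**Definition 3.1.** *Let $L>0$. The operator $G$ is $L$-cocoercive if $\|G\xi-G\eta\|^2\le L\,e(\xi,\eta)$ for all $\xi,\eta$. It is sectorial if there is $\kappa\ge0$ such that all slope forms satisfy*

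$$K(u,u)\ge0,\qquad |K(u,v)-K(v,u)|\le\kappa\,\big(K(u,u)+K(v,v)\big).\tag{3}$$

*The infima of the possible constants are denoted by $L(G)$ and $\kappa(G)$, with $\inf\emptyset=\infty$.*

For a continuously differentiable operator on a Hilbert space, (3) says that the complexified Jacobians have their numerical ranges in the sector $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le\kappa\operatorname{Re}z$.

**Lemma 3.1.**

(i) *$G$ is $L$-cocoercive if and only if $K(v,u)^2\le L\|v\|^2K(u,u)$ for all slope forms and all $u,v$.*

(ii) *Every sectorial $G$ is cocoercive.*

**Proof.** (i) Necessity follows by differentiation. Conversely, let $E$ contain $\xi,\eta,v$. By Jensen's inequality, the condition is preserved when forms on $E$ are averaged. It therefore holds for the derivatives of a mollification of $G_E$, and for their mean over the segment $[\eta,\xi]$. Taking $u=\xi-\eta$ and removing the mollification gives $\langle v,G\xi-G\eta\rangle^2\le L\|v\|^2e(\xi,\eta)$. Now take the supremum over $\|v\|=1$.

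(ii) Replace $(u,v)$ by $(su,v/s)$ in (3) and optimize over $s$. With the Cauchy–Schwarz inequality for the symmetric part, this gives $K(v,u)^2\le(1+\kappa)^2K(v,v)K(u,u)$. Since $K(v,v)\le\operatorname{Lip}(G)\|v\|^2$, part (i) applies. □

Sectoriality can be expressed without derivatives.

**Proposition 3.1.** *If $G$ satisfies (3), then with $\sigma=21(1+\kappa)$*

$$\langle\eta_3-\eta_2,G\eta_1-G\eta_2\rangle\le\sigma\big(e(\eta_1,\eta_2)+e(\eta_2,\eta_3)+e(\eta_1,\eta_3)\big)\tag{4}$$

*for all $\eta_1,\eta_2,\eta_3\in\mathcal X^*$. Conversely, (4) with some $\sigma>0$ implies (3) with $\kappa=6\sigma$.*

**Proof.** Let $E$ contain the three points. Mollification preserves (3), so we may assume that $G_E$ is smooth. Let $p_1,p_2,p_3$ be the vertices of an equilateral triangle inscribed in the unit circle. Choose an affine map $z\mapsto a+Rz$ from $\mathbb R^2$ to $E$ that sends $p_i$ to $\eta_i$. The field $g(z):=R^*G_E(a+Rz)$ is monotone and satisfies $|\operatorname{curl}g|\le\kappa\operatorname{div}g$.

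Write the affine interpolant of $g$ at the vertices as $g_0+(\Sigma+\omega J)z$, where $\Sigma$ is symmetric and $J$ is the rotation by $\pi/2$. Let $S$ be the sum of the three terms $e(\eta_i,\eta_j)$.

On the unit vector of angle $\phi$, the quadratic form of $\Sigma$ equals $m+\rho\cos(2\phi-\phi_0)$ with $\rho\ge0$. Its values in the three edge directions are $e(\eta_i,\eta_j)/3\ge0$. The three cosines sum to zero, and one of them is at most $-1/2$. Hence $m=S/9$, $\rho\le2m$ and $\|\Sigma\|\le S/3$.

The field $h(z):=g(z)-g_0-\omega Jz$ is monotone, and $h(p_i)=\Sigma p_i$. For $|z|\le1/4$ we obtain

$$\langle h(z),p_i-z\rangle\le\langle h(p_i),p_i-z\rangle\le 5S/12 .$$

The triangle contains the disc of radius $1/4$ about $z$, so convex combinations give $|h(z)|\le5S/3$. By the theorems of Gauss and Stokes, the means of $\operatorname{div}h$ and $\operatorname{curl}h$ over $\{|z|\le1/4\}$ have modulus at most $40S/3$. Since $\operatorname{div}g=\operatorname{div}h$ and $\operatorname{curl}g=\operatorname{curl}h+2\omega$, we get $|\omega|\le20(1+\kappa)S/3$. The left-hand side of (4) equals

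$$\langle p_3-p_2,(\Sigma+\omega J)(p_1-p_2)\rangle\le3(\|\Sigma\|+|\omega|)\le21(1+\kappa)S .$$

Conversely, (4) with $\eta_3=\eta_2$ gives monotonicity. Insert $(a+sv,\,a,\,a\pm su)$, divide by $s^2$ and let $s\to0$. This gives $|K(u,v)|\le3\sigma(K(u,u)+K(v,v))$. □

In place of the Bregman distance we use the gap associated with Fitzpatrick's function [10],

$$\Gamma(\zeta,x):=\sup_{\eta\in\mathcal X^*}\langle\eta-\zeta,x-G\eta\rangle\in[0,\infty].$$

**Lemma 3.2.** *Let $G$ be $L$-cocoercive. For all $\xi,\zeta\in\mathcal X^*$ and $x\in\mathcal X$,*

$$\Gamma(\zeta,G\xi)\le\frac L4\|\zeta-\xi\|^2,\qquad \langle\xi-\zeta,G\xi-x\rangle\ge\frac1{2L}\|G\xi-x\|^2-2\Gamma(\zeta,x).\tag{5}$$

**Proof.** For $d:=G\xi-G\eta$ we have $\langle\eta-\zeta,d\rangle\le\|\xi-\zeta\|\|d\|-\|d\|^2/L$, which proves the first inequality.

For the second, put $v:=(\xi-\zeta)/2$, $z:=G\xi-x$ and $\eta:=\zeta+v+u$ with arbitrary $u\in\mathcal X^*$. Then $\langle v+u,z-d\rangle\ge-\Gamma(\zeta,x)$ and $\langle v-u,d\rangle\ge\|d\|^2/L$. Adding these gives

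$$\langle v,z\rangle+\Gamma(\zeta,x)\ge-\langle u,z\rangle+2\langle u,d\rangle+\|d\|^2/L\ge-\langle u,z\rangle-L\|u\|^2 .$$

The supremum of the last expression over $u$ is $\|z\|^2/(4L)$. □

## 4. The algorithm and basic estimates

**Definition 4.1.** *A solution $x^\dagger$ of (1) is a $G$-solution for the starting point $\xi_0$ if $\inf_{w\in\mathcal Y}\Gamma(\xi_0+A^*w,x^\dagger)=0$. We put*

$$\Psi(\delta):=\inf_{w\in\mathcal Y}\big\{\delta\|w\|+\Gamma(\xi_0+A^*w,x^\dagger)\big\}.$$

For a $G$-solution, $\Psi(\delta)\to0$ as $\delta\to0$.

**Example 4.1.** (a) Let $G$ be cocoercive. By (5), a solution of the form

$$x^\dagger=G\xi^\dagger,\qquad \xi^\dagger-\xi_0\in\overline{\mathcal R(A^*)},\tag{6}$$

is a $G$-solution. This is the counterpart of the optimality condition (11) in [4]. The second requirement is void if $\mathcal X$ is reflexive and $A$ is injective.

(b) Let $\mathcal X$ be reflexive and $G=\nabla P^*$, with $P$ proper, lower semicontinuous and 2-convex. Suppose that (1) has a solution in $\operatorname{dom}P$. Then the solution $x^\dagger$ minimizing $P-\langle\xi_0,\cdot\rangle$ is a $G$-solution. Indeed, the subgradient inequality gives $\Gamma(\zeta,x)\le P(x)+P^*(\zeta)-\langle\zeta,x\rangle$. The function $V(z):=\inf\{P(x)-\langle\xi_0,x\rangle:Ax=z\}$ is proper, convex and, by coercivity, lower semicontinuous. Its conjugate is $P^*(\xi_0+A^*\cdot)$, so the claim follows from $V(y)=V^{**}(y)$.

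We use the following assumptions.

- (A1) $G$ is $L$-cocoercive.
- (A2) The step size $\mu>0$ satisfies $\mu L\|A\|^2\le1/2$.
- (A3) Equation (1) has a $G$-solution $x^\dagger$.

It is convenient to write $\xi_n=\xi_0+A^*\lambda_n$ in (2).

**Algorithm 4.1.**

- (S0) *Choose $\xi_0\in\mathcal X^*$ and $\tau>1$. Put $\lambda_0:=0$ and $n:=0$.*
- (S1) *Compute $\xi_n:=\xi_0+A^*\lambda_n$, $x_n^\delta:=G\xi_n$ and $r_n:=Ax_n^\delta-y^\delta$.*
- (S2) *If $\delta>0$ and $\|r_n\|\le\tau\delta$, stop with $N(\delta,y^\delta):=n$.*
- (S3) *Put $\lambda_{n+1}:=\lambda_n-\mu r_n$, increase $n$ by one and return to (S1).*

For $G=\nabla P^*$ this is algorithm 4.1 of [4] with $s=p=2$ and a sufficiently small step size bound $\bar\mu=\mu$, see [4, lemma 4.1]. In the estimates below the iteration is continued indefinitely. We omit the index $\delta$ in proofs and for exact data, and write $e_{m,n}:=e(\xi_m,\xi_n)$.

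**Lemma 4.1.** *Assume (A1) and (A2). For each $h\ge1$, the quantity $\|\lambda_{k+h}-\lambda_k\|$ is nonincreasing in $k$. Moreover,*

$$\|r_{k+1}\|^2\le\|r_k\|^2-\frac{e_{k,k+1}}\mu,\qquad \mu\sum_{n\ge k}e_{n,n+h}\le\|\lambda_{k+h}-\lambda_k\|^2\le\mu^2h^2\|r_k\|^2.\tag{7}$$

**Proof.** Let $F$ be the map that takes $\lambda_n$ to $\lambda_{n+1}$. For $\xi=\xi_0+A^*\lambda$ and $\xi'=\xi_0+A^*\lambda'$,

$$\|F\lambda-F\lambda'\|^2=\|\lambda-\lambda'\|^2-2\mu e(\xi,\xi')+\mu^2\|A(G\xi-G\xi')\|^2\le\|\lambda-\lambda'\|^2-\mu e(\xi,\xi').$$

Apply this to $\lambda_{n+h}$ and $\lambda_n$, and sum over $n$. The case $h=1$ gives the first inequality in (7), which in turn gives the last. □

**Lemma 4.2.** *Assume (A1) and (A2). Let $x^\dagger$ be any solution of (1), $w\in\mathcal Y$, $\gamma:=\Gamma(\xi_0+A^*w,x^\dagger)<\infty$ and $t:=\mu n$. Then*

$$\frac1{2L}\|x^\delta_n-x^\dagger\|^2\le2\gamma+\langle\lambda_n-w,r_n\rangle+\delta\|\lambda_n-w\|,\tag{8}$$

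$$\|\lambda_n-w\|\le\|w\|+2\sqrt{t\gamma}+t\delta,\tag{9}$$

*and, for $n\ge1$,*

$$\frac1n\sum_{k<n}\|x^\delta_k-x^\dagger\|^2\le4L\Big(\frac{\|w\|^2-\|\lambda_n-w\|^2}{t}+6\gamma+2\delta\|w\|+7t\delta^2\Big).\tag{10}$$

**Proof.** Inequality (8) follows from (5) with $\zeta=\xi_0+A^*w$. By (A2),

$$\mu^2\|r_k\|^2\le\frac{3\mu}{4L}\|x_k-x^\dagger\|^2+3\mu^2\delta^2 .$$

Expanding $\|\lambda_k-w-\mu r_k\|^2$ and using (8), we find

$$\|\lambda_{k+1}-w\|^2+\frac\mu{4L}\|x_k-x^\dagger\|^2\le\|\lambda_k-w\|^2+4\mu\gamma+2\mu\delta\|\lambda_k-w\|+3\mu^2\delta^2.\tag{11}$$

For $\delta=0$ this proves (9). Since $F$ is nonexpansive, the $n$th iterates $\lambda_n$ for exact and noisy data differ by at most $t\delta$. Hence (9) holds in general. Finally, sum (11) and use (9), $\mu\le t$ and $4\delta\sqrt{t\gamma}\le2\gamma+2t\delta^2$. This gives (10). □

## 5. Convergence results

Estimate (9) controls the mean residual $-\lambda_n/t$. Sectoriality lets us pass to the individual residuals. The proof uses dyadic refinement, as in the sewing lemma [9].

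**Lemma 5.1.** *In the situation of lemma 4.2, let $G$ be sectorial and $\sigma:=21(1+\kappa(G))$. For $0<\varepsilon\le1/4$ and $n\ge1$,*

$$(1-\varepsilon)\|r_{n-1}\|\le\delta+\frac{192\,\sigma}{\varepsilon}\cdot\frac{\|w\|+\sqrt{t\gamma}}{t}.\tag{12}$$

**Proof.** Put $\alpha_h(m):=\langle\lambda_m-\lambda_{m+h},r_m\rangle/(\mu h)$, so that $\alpha_1(m)=\|r_m\|^2$. By (4),

$$\frac{\alpha_h(m)+\alpha_h(m+h)}2-\alpha_{2h}(m)=\frac{\langle\xi_{m+2h}-\xi_{m+h},x_m-x_{m+h}\rangle}{2\mu h}\le\frac{\sigma\,(e_{m,m+h}+e_{m+h,m+2h}+e_{m,m+2h})}{2\mu h}.$$

The right-hand side is nonnegative, and by (7) its sum over $m\ge k$ is at most $3\sigma h\|r_k\|^2$.

Let $H$ be a power of two. For $h=1,2,4,\dots,H$ put

$$\bar\alpha_h(m):=\frac hH\sum_{0\le i<H/h}\alpha_h(m+ih).$$

For $h<H$, the difference $\bar\alpha_h(m)-\bar\alpha_{2h}(m)$ is an average of forward translates of the expression just estimated. Summing over $k\le m<k+M$ and over $h<H$ therefore gives

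$$\sum_{m=k}^{k+M-1}\big(\bar\alpha_1(m)-\bar\alpha_H(m)\big)\le3\sigma H\|r_k\|^2 .$$

For these $m$, lemma 4.1 yields $\bar\alpha_1(m)\ge\|r_{k+M+H}\|^2$ and $\bar\alpha_H(m)\le\|r_k\|\|\lambda_H\|/(\mu H)$. Take $Q:=\lceil3\sigma/\varepsilon\rceil+1\le4\sigma/\varepsilon$ and $M:=(Q-1)H$. Then

$$\|r_{k+QH}\|^2\le\|r_k\|\Big(\frac{\|\lambda_H\|}{\mu H}+\varepsilon\|r_k\|\Big).\tag{13}$$

Let $B:=2\|w\|+2\sqrt{t\gamma}$. By (9), $\|\lambda_H\|\le\mu H\delta+B$ for $H\le n$. Put $u_k:=\max\{0,(1-\varepsilon)\|r_k\|-\delta\}$ and $q:=(1+\varepsilon)/2\le5/8$. The inequality between the geometric and arithmetic means turns (13) into

$$u_{k+QH}\le qu_k+(1-q)\frac B{\mu H},\qquad\text{hence}\qquad u_{k+3QH}\le\frac{u_k}4+\frac B{\mu H}.$$

Also $u_0\le B/\mu$, because $\mu r_0=-\lambda_1$. Set $n_j:=3Q(2^j-1)$. Induction with $H=2^j$ gives $u_{n_j}\le4B/(\mu2^j)$ whenever $n_j\le n$. Choose $j$ with $n_j\le n-1<n_{j+1}$. Then $n\le6Q2^j$, so $u_{n-1}\le u_{n_j}\le24QB/t$. This proves (12). □

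**Theorem 5.1.** *Assume (A1)–(A3) and let $G$ be sectorial.*

(i) *For exact data, $x_n\to x^\dagger$ in norm.*

(ii) *For $\delta>0$, algorithm 4.1 stops at a finite index $N=N(\delta,y^\delta)$, and*

$$N\le C\,\frac{\Psi(\delta)}{\mu\delta^2},\qquad\|x_N^\delta-x^\dagger\|^2\le CL\,\Psi(\delta),$$

*where $C$ depends only on $\tau$ and $\kappa(G)$. In particular, $x_N^\delta\to x^\dagger$ as $\delta\to0$.*

**Proof.** Fix $w$ with $\gamma<\infty$.

(i) By (8), (9) and (12), $\|x_n-x^\dagger\|^2\le CL(\gamma+\|w\|^2/t)$. Let $n\to\infty$. By (A3), $\gamma$ can be made arbitrarily small.

(ii) Take $\varepsilon:=\min\{1/4,(\tau-1)/(2\tau)\}$, so that $(1-\varepsilon)\tau-1\ge(\tau-1)/2$. If $\|r_{n-1}\|>\tau\delta$, then (12) gives $t\delta\le C(\|w\|+\sqrt{t\gamma})$. Multiplying by $\delta$ and absorbing the square root, we obtain

$$t\delta^2\le C(\delta\|w\|+\gamma).\tag{14}$$

Thus $N$ is finite and (14) holds for $t=\mu N$, trivially so if $N=0$. By (8), (9) and (14),

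$$\frac1{2L}\|x_N-x^\dagger\|^2\le2\gamma+(\tau+1)\delta\big(\|w\|+2\sqrt{t\gamma}+t\delta\big)\le C(\delta\|w\|+\gamma).$$

Take the infimum over $w$. □

**Example 5.1.** If $x^\dagger=G(\xi_0+A^*w)$, then $\Psi(\delta)\le\delta\|w\|$, and the error is $O(\sqrt\delta)$ after $O(1/\delta)$ steps. More generally, let $\mathcal X$ be a Hilbert space and let (6) hold with $\xi^\dagger-\xi_0\in\mathcal R((A^*A)^{\nu/2})$, $0<\nu\le1$. Truncating the spectrum of $(A^*A)^{1/2}$ at $s>0$ and using (5) gives $\Psi(\delta)=O(\delta s^{\nu-1}+s^{2\nu})$. The error is therefore $O(\delta^{\nu/(1+\nu)})$, which is the optimal order already for $G=I$.

The constants obtained so far grow polynomially with $\kappa(G)$. The amplification of the initial error grows much more slowly.

**Theorem 5.2.** *Assume (A1) and (A2). Let $\delta=0$ and $y=Ax^\dagger$, where $x^\dagger=G\xi^\dagger$ and $\xi^\dagger\in\mathcal X^*$ is arbitrary. With an absolute constant $C$,*

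$$\|x_n-x^\dagger\|\le CL\,\ln\big(2+\min\{n,\kappa(G)\}\big)\,\|\xi_0-\xi^\dagger\| .$$

*The value $\kappa(G)=\infty$ is allowed.*

**Proof.** For $n=0$ use that $G$ is $L$-Lipschitz. Let $n\ge1$ and take $w=0$. Then $\sqrt{L\gamma}\le L\|\xi_0-\xi^\dagger\|/2$ by (5), and $\|\lambda_h\|^2\le4\mu h\gamma$ by (9).

Put $z_h:=\frac1h\sum_{0\le i<h}x_{n+i}$. By (A1) and lemma 4.1,

$$\|z_{2h}-z_h\|^2\le\frac1{4h}\sum_{0\le i<h}\|x_{n+i+h}-x_{n+i}\|^2\le\frac{L\|\lambda_{n+h}-\lambda_n\|^2}{4\mu h}\le L\min\Big\{\gamma,\frac{\mu h\|r_n\|^2}4\Big\}.$$

Let $H$ be the least power of two with $H\ge n$. Applying (10) to the first $2H$ iterates gives $\|z_H-x^\dagger\|^2\le48L\gamma$. Since $z_1=x_n$, summation over the powers of two below $H$ proves the estimate with $\ln(2+n)$.

If $G$ is sectorial, (12) gives $\mu\|r_n\|^2\le C\sigma^2\gamma/n$. The differences $\|z_{2h}-z_h\|$ with $h\le n/\sigma^2$ are then dominated by a geometric series with sum $C\sqrt{L\gamma}$. At most $1+2\log_2\sigma$ differences remain, and each is at most $\sqrt{L\gamma}$. □

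## 6. On an averaged approach

Sectoriality is not needed if both the output and the stopping rule use the means

$$\bar x_n^\delta:=\frac1n\sum_{k<n}x_k^\delta,\qquad A\bar x_n^\delta-y^\delta=-\frac{\lambda_n}{\mu n}.$$

This requires no additional evaluation of $A$, $A^*$ or $G$.

**Algorithm 6.1.** *Run the iteration of algorithm 4.1 without (S2). For $\delta>0$, stop at the first index $N\ge1$ with $\|\lambda_N\|\le\tau\mu N\delta$ and return $\bar x_N^\delta$.*

**Theorem 6.1.** *Assume (A1)–(A3). For exact data, $\frac1n\sum_{k<n}\|x_k-x^\dagger\|^2\to0$, and hence $\bar x_n\to x^\dagger$. For $\delta>0$, algorithm 6.1 terminates, and*

$$N\le1+C\,\frac{\Psi(\delta)}{\mu\delta^2},\qquad\|\bar x_N^\delta-x^\dagger\|^2\le CL\big(\Psi(\delta)+\mu\delta^2\big),$$

*where $C$ depends only on $\tau$.*

**Proof.** The first assertion follows from (10) and (A3). If the stopping test fails at $n\ge1$, then (9) gives $(\tau-1)t\delta\le2\|w\|+2\sqrt{t\gamma}$, and (14) follows. Hence $N$ is finite and $\mu(N-1)\delta^2\le C(\delta\|w\|+\gamma)$. At the stopping index,

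$$\|w\|^2-\|\lambda_N-w\|^2\le2\|w\|\|\lambda_N\|\le2\tau\mu N\delta\|w\|.$$

Insert both bounds into (10), use the convexity of $\|\cdot\|^2$ and take the infimum over $w$. □

In particular, a cocoercive $G$ admits at most one $G$-solution for each starting point.

## 7. Converse results

For a finite or infinite sequence $a=(a_j)$ in $\mathcal X^*$, the *block extension* of $G$ with background $a$ is

$$G_a:\ell^2(\mathcal X^*)\to\ell^2(\mathcal X),\qquad G_a(\xi)_j:=G(a_j+\xi_j)-G(a_j).$$

For finitely many blocks the background is only a shift of variables, and for linear $G$ it has no effect. By summation, $G_a$ inherits $L$-cocoercivity and inequality (4). Thus $\kappa(G_a)\le126(1+\kappa(G))$.

A *test problem* consists of a block extension $G_a$, an operator $A$ from $\ell^2(\mathcal X)$ to a Hilbert space with $\|A\|\le1$, and points $\xi_0,\xi^\dagger$ with $\xi^\dagger-\xi_0\in\overline{\mathcal R(A^*)}$. We put $x^\dagger:=G_a\xi^\dagger$ and $y:=Ax^\dagger$, and run the algorithms with $G_a$.

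**Theorem 7.1.** *For a Lipschitz operator $G$ the following are equivalent.*

(i) *$G$ is sectorial.*

(ii) *There is $\mu>0$ such that algorithm 4.1 is a regularization method for every test problem. That is, $x_n\to x^\dagger$ for exact data, and for each $\tau>1$ the algorithm terminates for $\delta>0$ with $x^\delta_N\to x^\dagger$ as $\delta\to0$.*

(iii) *There is $\mu>0$ such that the iterates for exact data are bounded in every test problem.*

*If $G$ is not sectorial, then for every $\mu>0$ there is a test problem with compact $A$ and unbounded iterates for exact data. If $\mathcal X$ is separable, $A$ can be taken injective. If $G$ is also cocoercive, the problem can be chosen such that, for $y^\delta=y$ and every $\tau>1$, the algorithm terminates for all $\delta>0$ and $\limsup_{\delta\to0}\|x_N^\delta\|=\infty$.*

**Theorem 7.2.** *The equivalence in theorem 7.1 remains true if "sectorial" is replaced by "cocoercive", algorithm 4.1 by algorithm 6.1, and the iterates by their means.*

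For a non-constant cocoercive $G$ define

$$\Lambda(G):=\sup\frac{\|x_n-x^\dagger\|}{\|\xi_0-\xi^\dagger\|}.$$

The supremum runs over all finite block extensions, all $A$ and $\mu$ with $\mu L(G)\|A\|^2\le1/2$, all $\xi_0\ne\xi^\dagger$ and all $n$. Here $x^\dagger=G_a\xi^\dagger$, and the data $y=Ax^\dagger$ are exact.

**Theorem 7.3.** *There are absolute constants $C_1,C_2>0$ such that every non-constant cocoercive $G$ satisfies*

$$C_1L(G)\ln(2+\kappa(G))\le\Lambda(G)\le C_2L(G)\ln(2+\kappa(G)).$$

For the proofs we write the partial sums of a Fejér polynomial as the output of a linear system. We then build this system from slope forms of the given operator. The realization in the next lemma is an instance of the discrete bounded real lemma [19].

**Lemma 7.1.** *For every integer $m\ge2$ there are $d\in\mathbb N$, a $d\times d$ matrix $U$ and vectors $b,c\in\mathbb R^d$ with the following properties.*

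(i) *The map $W(\lambda,u):=(U\lambda+ub,\langle c,\lambda\rangle)$ has norm at most one on the Euclidean space $\mathbb R^{d+1}$.*

(ii) *Put $s_j:=\sum_{0\le k<j}\langle c,U^kb\rangle$. Every random variable $Z$ with values in $\mathbb N_0$ and $\mathbb E|Z-m|\le\sqrt m$ satisfies $\mathbb Es_Z\ge\frac18\ln(m/4)$.*

**Proof.** Let $d:=2m-1$ and

$$q(z)=\sum_{k=1}^dq_kz^k:=\frac14\sum_{k=1}^{m-1}\frac{z^{m-k}-z^{m+k}}k .$$

The partial sums of $\sum_k\sin(k\phi)/k$ are bounded by $2$ in modulus, so $|q|\le1$ on the unit circle. By the Fejér–Riesz theorem there is a real polynomial $\tilde q$ of degree at most $d$ with $|q|^2+|\tilde q|^2=1$ on the circle.

For a finitely supported real sequence $(u_k)_{k\in\mathbb Z}$, let $v$ and $\tilde v$ be its convolutions with the coefficients of $q$ and $\tilde q$. Put

$$V_n:=\sum_{k<n}(u_k^2-v_k^2-\tilde v_k^2).$$

This number does not change if we set $u_k=0$ for $k\ge n$. After doing so, Parseval's identity gives $V_n=\sum_{k\ge n}(v_k^2+\tilde v_k^2)$. Thus $V_n$ is a fixed quadratic form of the state $\lambda=(u_{n-1},\dots,u_{n-d})$. It is positive definite because $q_d\ne0$.

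Use this form as the squared norm on $\mathbb R^d$, and pass to orthonormal coordinates. The next state has the form $U\lambda+u_nb$, and $v_n=\langle c,\lambda\rangle$. The inequality $V_{n+1}+v_n^2\le V_n+u_n^2$ is (i).

A unit impulse shows that $\langle c,U^{k-1}b\rangle=q_k$, so $s_j=q_1+\dots+q_j$. Comparison of harmonic sums with integrals gives

$$s_j\ge\frac14\ln\frac m{1+|j-m|}\qquad(j\ge0).$$

Jensen's inequality and $1+\sqrt m\le2\sqrt m$ now give (ii). □

The polynomial $q$ is the one used by Fejér to construct a continuous function with a divergent Fourier series, see [21, chapter VIII].

We say that a factor $\theta$ is *attained by the iterates* if the following holds for all $\mu,\epsilon>0$. There are a finite block extension, an operator $A$ into a Euclidean space with $\|A\|\le\epsilon$, a point $\xi_0$ with $0<\|\xi_0\|\le\epsilon$ and an index $n$ such that $\|x_n\|>\theta\|\xi_0\|$ for the data $y=0$. These data correspond to $\xi^\dagger=0$ and $x^\dagger=0$. Attainment by the means is defined in the same way.

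**Proposition 7.1.** *Let $G$ be non-constant and $0<g^2<L(G)\le\infty$.*

(i) *Every $\theta<g^2/48$ is attained both by the iterates and by the means.*

(ii) *If $G$ is cocoercive and $m\ge2$ is an integer with $2m^2<\kappa(G)$, then the iterates attain every*

$$\theta<\frac{g^2}{12}\Big(\frac18\ln\frac m4-\frac12\Big).$$

**Proof.** We take $g>0$.

*Step 1: input and output directions.* We claim that there are a slope form $K$, vectors $u_1,u_2$ and unit vectors $v_1,v_2$ with

$$k_i:=K(u_i,u_i)\le1,\qquad K(u_1,v_1)\ge g/3,\qquad K(v_2,u_2)\ge g.\tag{15}$$

If $K(v,v)<0$ for some slope form and some unit vector $v$, take $v_i=v$ and $u_i=-sv$ with $s$ large.

Otherwise all slope forms are nonnegative. Lemma 3.1(i) and a rescaling provide $K$, $u_2$ and a unit vector $v_2$ with $K(v_2,u_2)=g$ and $K(u_2,u_2)<1$. If $|K(u_2,v_2)|\ge g/3$, take $u_1=u_2$ and $v_1=\pm v_2$. If not, the symmetric part of $K$ is at least $g/3$ at $(u_2,v_2)$, so $K(v_2,v_2)\ge g^2/9$ by the Cauchy–Schwarz inequality. Then take $v_1=v_2$ and $u_1=v_2/\sqrt{K(v_2,v_2)}$.

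*Step 2: transfer from linear systems.* Call a $d\times d$ matrix $M$ *realizable* if

$$\langle\lambda,M\nu\rangle=\sum_{j\ge3}K_j(R_j\lambda,R_j\nu)$$

for finitely many slope forms $K_j$, taken at points $a_j\in E_j$, and linear maps $R_j:\mathbb R^d\to E_j$. Let such an $M$ and vectors $b,c\in\mathbb R^d$ be given. Add two blocks with $K_1=K_2=K$ from step 1, and put

$$R_1\lambda:=\tfrac12\langle b,\lambda\rangle u_1,\qquad R_2\lambda:=\tfrac12\langle c,\lambda\rangle u_2,$$

$$T:=\tfrac{k_1}4bb^\top+\tfrac{k_2}4cc^\top+M,\qquad f(t):=\int_0^t\langle c,e^{-sT}b\rangle\,ds .$$

We claim that, for any $t>0$, the iterates attain every $\theta<g^2|f(t)|/12$. The same holds for the means, with $f(t)$ replaced by the mean of $f$ over $[0,t]$.

Use the background $(a_j)$, and define $A_0$ by $\langle\lambda,A_0x\rangle:=\sum_j\langle R_j\lambda,x_j\rangle$. For $n\ge1$ let $A:=\sqrt{t/(\mu n)}\,A_0$, and start at $\xi_0:=(\rho v_1,0,\dots,0)$ with a real parameter $\rho$. Then $\xi_k=\xi_0+A_0^*\nu_k$, where $\nu_0=0$ and

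$$\nu_{k+1}=\nu_k-\frac tnA_0G_a(\xi_0+A_0^*\nu_k).$$

This recursion involves only the maps $G_{E_j}$, which are differentiable at $a_j$. For $\rho=0$ all $\nu_k$ vanish. By the chain rule, the derivatives $\dot\nu_k$ with respect to $\rho$ exist at $\rho=0$ and satisfy

$$\dot\nu_{k+1}=\dot\nu_k-\frac tn\Big(T\dot\nu_k+\frac12K(u_1,v_1)b\Big).$$

This is Euler's method for a linear differential equation, and it converges uniformly on $[0,t]$. For the second block $x_{n,2}$ of $x_n$ we obtain, as $n\to\infty$,

$$\frac d{d\rho}\Big|_{\rho=0}\langle v_2,x_{n,2}\rangle=\frac12K(v_2,u_2)\langle c,\dot\nu_n\rangle\longrightarrow-\frac14K(u_1,v_1)K(v_2,u_2)f(t).$$

For $\bar x_n$ the same limit holds with the mean of $f$. Choose first $n$ large, which also makes $\|A\|$ small, and then $\rho>0$ small. The claim follows from (15).

*Step 3: proof of (i).* Take $d=1$, $b=c=1$, $M=0$ and $t=1$. Then $T\le1/2$, so $f(s)\ge s/2$ on $[0,1]$. Both $f(1)$ and the mean of $f$ are at least $1/4$.

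*Step 4: realizable matrices.* Assume the hypotheses of (ii). The realizable matrices form a convex cone that is invariant under congruence. Since $G$ is non-constant and cocoercive, some slope form has $K(u,u)>0$. Hence the cone contains all symmetric positive semidefinite matrices.

Since $\kappa(G)>2m^2$, there are a slope form $K'$ and vectors $u,v$ with

$$K'(u,v)-K'(v,u)=2,\qquad K'(u,u)+K'(v,v)<m^{-2}.$$

The matrix of $K'$ on this pair is a rotation by a right angle plus a symmetric positive semidefinite matrix of norm at most $m^{-2}$. A skew matrix $S$ with $\|S\|\le1$ is an orthogonal sum of multiples of such rotations, with factors in $[0,1]$, and a zero block. Hence $S+\Sigma$ is realizable for some symmetric $\Sigma$ with $0\le\Sigma\le m^{-2}I$.

It follows that a matrix is realizable whenever its skew part has norm at most one and its symmetric part is at least $m^{-2}I$.

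*Step 5: proof of (ii).* Take $U,b,c$ from lemma 7.1. Since $\|W\|\le1$,

$$2\langle\lambda,(I-U)\lambda\rangle\ge|\lambda|^2-|U\lambda|^2\ge\langle c,\lambda\rangle^2 .$$

The same argument for $W^\top$ gives the lower bound $\langle b,\lambda\rangle^2$. By step 4 and $k_i\le1$, the matrix

$$M:=(1+m^{-2})I-U-\tfrac{k_1}4bb^\top-\tfrac{k_2}4cc^\top$$

is realizable. For this choice, $T=(1+m^{-2})I-U$. If $Z$ is Poisson distributed with mean $m$, then

$$\int_0^m\langle c,e^{-s(I-U)}b\rangle\,ds=\sum_{k\ge0}\langle c,U^kb\rangle\,\mathbb P(Z>k)=\mathbb Es_Z\ge\frac18\ln\frac m4 .$$

The integrand has modulus at most one, so the factor $e^{-s/m^2}$ changes the integral by at most $1/2$. Thus $f(m)\ge\frac18\ln(m/4)-\frac12$, and step 2 applies. □

**Proof of theorem 7.3.** The upper bound is theorem 5.2, applied to $G_a$. For the lower bound, let $g^2\to L(G)$ in proposition 7.1. If $\kappa(G)$ is below a suitable absolute constant, use part (i). Otherwise use part (ii) with the largest possible $m$, or with $m\to\infty$ if $\kappa(G)=\infty$. □

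**Proof of theorems 7.1 and 7.2.** The implications (i)⇒(ii) follow from lemma 3.1(ii), example 4.1(a) and theorems 5.1 and 6.1, applied to $G_a$ with $\mu=1/(2L)$. The implications (ii)⇒(iii) are trivial.

If $G$ is not cocoercive, proposition 7.1(i) shows that both the iterates and the means attain every factor. If $G$ is cocoercive but not sectorial, the iterates attain every factor by proposition 7.1(ii). We now construct one problem with unbounded iterates. The construction for the means is identical.

Fix $\mu>0$ and $0<\epsilon\le1$. For each $k\ge1$ choose a finite problem with

$$\|A_k\|<\epsilon2^{-k},\qquad0<\|\xi_0^{(k)}\|\le2^{-k},\qquad\|x^{(k)}_{n_k}\|>4^k\|\xi_0^{(k)}\|.$$

Append to $A_k$ a small nonzero multiple of the functional $\xi_0^{(k)}$, so that $\xi_0^{(k)}\in\mathcal R(A_k^*)$. If $\mathcal X$ is separable, also append a small injective compact operator into $\ell^2$. The iterate with index $n_k$ depends continuously on the operator, so the strict inequalities persist.

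Take enough copies of the $k$th problem to make the norm of their combined starting point lie in $[2^{-k},2^{1-k}]$, and form the direct sum over $k$. The resulting operator $A$ is compact with $\|A\|\le\epsilon$. The starting point is square summable and lies in $\overline{\mathcal R(A^*)}$. We thus have a test problem with $\xi^\dagger=0$. The iteration decouples, and hence $\|x_{n_k}\|>2^k$. This proves (iii)⇒(i) and the assertion on unbounded iterates.

Finally, let $G$ be cocoercive but not sectorial, and choose $\epsilon$ such that (A2) holds. By theorem 6.1 and (7), $\|r_n\|$ decreases to zero. The algorithm with $y^\delta=y$ therefore terminates for every $\delta>0$.

Let $n_k'$ be the first index with $\|x_{n_k'}\|>2^k$, so that $n_k'\to\infty$. For large $k$ we have $x_{n_k'}\ne x_{n_k'-1}$, and (A1) and (7) give $\|r_{n_k'}\|<\|r_{n_k'-1}\|$. Choose $\tau\delta_k$ strictly between these two numbers. Then $\delta_k\to0$ and $N(\delta_k,y)=n_k'$. □

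**Remark 7.1.** The growth $\ln n$ in theorem 5.2 is also sharp. With $W$ from lemma 7.1, the operator $G:=(I-W)/2$ is 1-cocoercive on $\mathbb R^{d+1}$. Take $A(\lambda,u):=\lambda$, $\mu=1/2$, $\xi_0=(0,1)$ and $\xi^\dagger=0$. Then $\lambda_{n+1}=\frac34\lambda_n+\frac14(U\lambda_n+b)$. The last coordinate of $x_{4m}$ is $(1-\mathbb Es_Z)/2$, where $Z$ is binomial with parameters $4m$ and $1/4$. Its modulus is at least $\frac1{16}\ln(m/4)-\frac12$.

## 8. Applications

### 8.1. $L^1$ and TV regularization combined with a denoiser

Let $\mathcal X$ be a Hilbert space, and let $R$ be proper, convex and lower semicontinuous. Examples are the $L^1$ norm and the total variation on $L^2(\Omega)$. For an arbitrary nonexpansive $D:\mathcal X\to\mathcal X$, $\alpha\ge0$ and $\beta>0$, put

$$M:=\beta^{-1}I+\alpha(I-D),\qquad G:=(\partial R+M)^{-1}.$$

The term $I-D$ is the one used in [17]. For $\alpha=0$ we recover the operators of [4, section 7]. Since $\partial R+M$ is maximal monotone and strongly monotone, $G$ is everywhere defined and $\beta$-cocoercive.

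For $p_i\in\partial R(x_i)$, cyclic monotonicity gives

$$\langle p_3-p_2,x_1-x_2\rangle\le\langle p_3-p_2,x_3-x_2\rangle+\langle p_1-p_2,x_1-x_2\rangle.$$

Moreover,

$$\langle Mx_3-Mx_2,x_1-x_2\rangle\le\tfrac12(\beta^{-1}+2\alpha)\big(\|x_3-x_2\|^2+\|x_1-x_2\|^2\big).$$

Adding these inequalities and using the strong monotonicity of $M$ proves (4) with $\sigma=1+\alpha\beta$. Hence $G$ is sectorial.

Suppose that $A$ is injective and $R(x^\dagger)<\infty$. For every $\epsilon>0$ there is an $\epsilon$-subgradient $p$ of $R$ at $x^\dagger$, and strong monotonicity gives

$$\Gamma(p+Mx^\dagger+u,x^\dagger)\le\epsilon+\beta\|u\|^2/4\qquad(u\in\mathcal X).$$

Since $\mathcal R(A^*)$ is dense, $x^\dagger$ is a $G$-solution. Theorem 5.1 thus applies without any symmetry assumption on $D$.

### 8.2. Convolutional networks and filters

Let $\mathcal X=\ell^2(\mathbb Z^p)$. Call $G$ *convolutional* if $(G\xi)_j=\varphi\big((\xi_{j+i})_{|i|\le r}\big)$ for some finite $r$ and some Lipschitz function $\varphi$ with $\varphi(0)=0$. Such an operator contains its own finite block extensions on finitely supported signals.

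**Corollary 8.1.** *Let $G$ be convolutional, non-constant and cocoercive. Then theorem 7.3 holds, with other absolute constants, when the supremum defining $\Lambda(G)$ is restricted to $G$ itself. If $G$ is moreover linear and not sectorial, then for every $\mu>0$ there is a problem on $\ell^2(\mathbb Z^p)$, with compact $A$ and satisfying (A2) and (6), whose iterates for exact data are unbounded. For $y^\delta=y$ and every $\tau>1$, its stopped iterates are unbounded as $\delta\to0$.*

**Proof.** Consider only slope forms on subspaces of finitely supported sequences, and let $\kappa_0$ be their constant in (3). By density and the proofs in section 3, they determine the same $L(G)$, and $\kappa(G)\le126(1+\kappa_0)$.

Carry out the constructions of section 7 with these forms, omitting the injective perturbation. In each block, the background, the starting point and the range of $A^*$ are then supported in one finite set. Translate these sets far apart and add the blocks. By locality, the iteration for $G$ reproduces the block iteration and the norms of its errors. For linear $G$ the backgrounds can be omitted, so infinitely many blocks can be placed in this way. □

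**Example 8.1.** The moving average $(G\xi)_j=(\xi_j+\xi_{j+1})/2$ on $\ell^2(\mathbb Z)$ satisfies $\|G\xi\|^2=\langle\xi,G\xi\rangle$, so it is firmly nonexpansive. For its symbol $(1+e^{i\omega})/2$, the ratio of the imaginary to the real part is $\tan(\omega/2)$, which is unbounded. Hence $G$ is not sectorial, and algorithm 4.1 fails for a suitable compact $A$. Algorithm 6.1 converges on the same problem.

**Remark 8.1.** There is also a remedy that keeps the last iterate. Let $D$ be firmly nonexpansive on a Hilbert space and $0<\epsilon\le1/2$. Then $G:=(1-\epsilon)D+\epsilon I$ is firmly nonexpansive and $\epsilon$-strongly monotone, so $\kappa(G)\le1/\epsilon$. Since $G$ is surjective, theorem 5.1 applies to every solvable equation with injective $A$. By theorem 5.2, the initial error is amplified by at most $C\ln(1/\epsilon)$.

## 9. Summary

For Lipschitz transport operators, Hilbert data spaces and constant step sizes, the scheme of Boţ and Hein does not need a penalty functional. Tested on all block extensions, its iterates regularize exactly for the sectorial operators, and its means exactly for the cocoercive ones. The logarithm of the sector constant measures the instability of each cocoercive operator. The corresponding classification for non-Hilbert data spaces and for Hölder continuous operators remains open.
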